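# The Extrapolation Horizon for High Quantiles of Smooth Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far beyond a sample of size $n$ a high quantile $\chi_p$ can be estimated when the second order parameter is allowed to be zero. The tail quantile function is assumed to satisfy $\ln U(t)=\gamma\ln t+(\ln t)^\nu h(\ln\ln t)$, where $0<\nu<1$, $|h^{(j)}|\le KM_j$ and $M_j/j!$ is log-convex. Estimation with vanishing relative error is possible when $\ln(1/p)$ is below a constant multiple of

$$H_n=\ln n\,\exp\Big(\frac2\pi\sum_{\ln\ln n<j\le \ln n}\frac{M_{j-1}}{M_j}\Big),$$

and impossible above another multiple, even if the tail index is known. For non-analytic classes both constants equal one. For $p=n^{-a}$, $a\ge1$, we obtain the exact minimax exponent, and a single estimator attains it in all the classes. The exponent is positive precisely in the analytic case, although the tail index can then be estimated at best at a logarithmic rate.

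**AMS subject classification:** Primary 62G32, 62C20; Secondary 26E10.
**Keywords and phrases:** Heavy tails, high quantiles, bias reduction, Denjoy–Carleman classes.

## 1 Introduction.

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from a distribution function $F$, and let $U(t)=F^{\leftarrow}(1-1/t)$. The tail is heavy, with index $\gamma>0$, when $t^{-\gamma}U(t)$ is slowly varying. For $p=O(1/n)$, the high quantile $\chi_p=U(1/p)$ is usually estimated by the statistic of Weissman (1978),

$$X_{n-k,n}\Big(\frac{k+1}{(n+1)p}\Big)^{\widehat\gamma}.\tag{1.1}$$

Its bias is studied under the second order condition

$$\lim_{t\to\infty}\frac{\ln U(tx)-\ln U(t)-\gamma\ln x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad \rho\le0,\tag{1.2}$$

where the limit is $\ln x$ if $\rho=0$.

Beirlant, Figueiredo, Gomes and Vandewalle (2008) compare two remedies for this bias. One inserts a reduced bias estimator of $\gamma$ in (1.1). The other, following Matthys *et al.* (2004), also corrects the extrapolation itself. For $\rho<0$ they find the same leading error in both cases, namely $(\widehat\gamma-\gamma)\ln(k/(np))$. The quantile problem then reduces to the tail index problem. The optimality theory of the latter also concerns deviations from the Pareto tail that decay like a power (Hall and Welsh, 1984; Drees, 2001; Carpentier and Kim, 2015; Zhou, 2026).

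For $\rho=0$ this reduction breaks down. The slowly varying factor can change without bound between the sample maximum and the target, so that (1.1) may be inconsistent even with the true $\gamma$. This already happens for the product of two independent Pareto variables with the same index. De Valk (2016) and de Valk and Cai (2018) reach probabilities $p=n^{-a}$, $a>1$, by imposing regularity on $\ln U(e^y)$ as a function of $y$. Their basic limit relation controls the error on a logarithmic scale. To our knowledge, neither the range of $p$ in which $\chi_p$ itself can be estimated nor the best accuracy has been determined.

We answer both questions for the models

$$\ln U(t)=\gamma\ln t+(\ln t)^\nu\,h(\ln\ln t),\qquad |h^{(j)}|\le KM_j\quad (j\ge0),\tag{1.3}$$

where $0<\nu<1$ and $M_j/j!$ is log-convex. The Fréchet, Burr and Student distributions and the product just mentioned are of this form. Put $\theta=\lim_j jM_{j-1}/M_j$. We call the class analytic if $\theta>0$, because $h$ then extends analytically to distance $\theta$ from the real axis. There are two main results.

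1. Consistent estimation stops when $\ln(1/p)$ is of the order of the *horizon*
$$H_n=\ln n\,\exp\Big(\frac2\pi\sum_{\ln\ln n<j\le \ln n}\frac{M_{j-1}}{M_j}\Big).\tag{1.4}$$
If $\theta=0$, the threshold is $(1+o(1))H_n$. In particular, all the quantiles with $p=n^{-a}$ can be estimated uniformly over the class if and only if the sum in (1.4) tends to infinity. This is strictly stronger than the Denjoy–Carleman condition for quasi-analyticity, $\sum_j M_{j-1}/M_j=\infty$.

2. For $p=n^{-a}$, $a\ge1$, the minimax error in $\ln\chi_p$ is $n^{-\kappa_\theta(a)+o(1)}$, where
$$\kappa_\theta(a)=\frac12\,\mathbb E\Big(1-\frac{aW}{\mathbb EW}\Big)_+,\qquad W=(\sin\Theta)^{2\theta/\pi},\tag{1.5}$$
and $\Theta$ is uniform on $(0,\pi/2)$. The exponent is positive exactly when $\theta>0$. No estimator of $\gamma$ has a uniform polynomial rate in any of these classes.

The method has several sources. Outer functions and the Fourier transform enter as in the proof of the Denjoy–Carleman theorem by Paley and Wiener (1934). Quantitative forms of that theorem were given by Bang (1953), Matsaev and Sodin (2002) and Nazarov *et al.* (2004). The loss of accuracy in deterministic analytic continuation is studied by Demanet and Townsend (2019), Trefethen (2020) and, with a varying noise level, Batenkov *et al.* (2019). The passage from a deterministic modulus to statistical bounds is in the spirit of Donoho and Liu (1991).

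Section 2 describes the models and the estimator, and reduces the statistical problem to one about smooth functions. That problem is solved in section 3. The main theorems are proved in section 4, and section 5 works out some examples.

## 2 A brief description of the models and of the estimator

Throughout,

$$L=\ln n,\qquad q(y)=\ln U(e^y),\qquad y_p=\ln(1/p),\qquad \tau_n(y)=\sqrt{e^y/n}.$$

The letter $C$ denotes constants that may depend on the fixed parameters, but not on $n$ or on the member of the class.

### 2.1 Weights and models

A *weight* is a positive sequence $M=(M_j)_{j\ge0}$, with $M_0=1$, such that $d_j:=jM_{j-1}/M_j$ is non-increasing. We write

$$\theta=\lim_j d_j,\qquad \mu_j=\frac{M_j}{M_{j-1}}=\frac j{d_j},\qquad S(u,v)=\sum_{u<j\le v}\frac1{\mu_j},\qquad \|f\|_{M,I}=\sup_{j\ge0}\,\sup_{x\in I}\frac{|f^{(j)}(x)|}{M_j}.$$

Thus $H_n=Le^{\Lambda_n}$, with $\Lambda_n=\frac2\pi S(\ln L,L)$. The symbol $o_*(1)$ stands for a bounded sequence that tends to zero if $\theta=0$.

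Fix $\nu\in(0,1)$ and $K\ge2$. The class $\mathcal F=\mathcal F(M,K,\nu)$ consists of the distributions that satisfy (1.3) for $\ln\ln t\ge K$, with $0<\gamma\le K$ and $\|h\|_{M,[K,\infty)}\le K$.

We need three elementary facts. First, $\binom jiM_{j-i}\le M_jd_1^i/i!$. By Leibniz's rule, if $|\psi^{(i)}(x)|\le Bb^i$ for $0\le i\le j$ at a point $x\in I$, then

$$|(\psi f)^{(j)}(x)|\le Be^{bd_1}M_j\|f\|_{M,I}.\tag{2.1}$$

Second, since $\sum_{i\le j}\ln(j/i)\le j$,

$$\sum_{i\le j}\ln(\mu_j/\mu_i)\le G(j):=j\ln(ed_1/d_j).\tag{2.2}$$

Third, for $s\ge1$ let $N(s)$ be the largest $j$ with $G(j)\le s$. Then $N(s)\le s$ and $N(s)\to\infty$. Fix $c\in(0,1]$ and put $d=d_{N(cs)+1}$. We have $s/(N(cs)+1)<c^{-1}\ln(ed_1/d)$, so that, as $s\to\infty$,

$$S(N(cs),s)\le d\,\big\{1+\ln\big(c^{-1}\ln(ed_1/d)\big)\big\}=o_*(1).\tag{2.3}$$

### 2.2 The estimator

Let $g(x)=e^{-x}q(e^x)=\gamma+e^{(\nu-1)x}h(x)$, so that $\chi_p=p^{-g(\ln y_p)}$. By (2.1), $\|g\|_{M,[K,\infty)}\le C$ on $\mathcal F$. We estimate $g$ directly, without separating $\gamma$ from the bias.

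Put $I_n=[L^{1/4},L-\sqrt L]$ and $x_n=\frac14\ln L$. A function $\widetilde g$ *fits with the weight $M$* if $\|\widetilde g\|_{M,[x_n,\infty)}\le L$ and

$$\big|y\,\widetilde g(\ln y)-\ln X_{n-\lfloor ne^{-y}\rfloor,n}\big|\le L^2\tau_n(y)\qquad\text{for all }y\in I_n.\tag{2.4}$$

Nothing fits if one of these order statistics is not positive. For measurability, candidates are taken from a fixed sequence that is dense in the ball $\|\widetilde g\|_{M,[x_n,\infty)}\le L$ for locally uniform convergence.

Write $M\preceq M'$ if $\sup_jM_j/M'_j<\infty$. A *chain* is a finite or countable list of weights, any two of which are comparable. Given a chain, let $i_n\to\infty$ so slowly that, among its first $i_n$ members, $M\preceq M'$ implies $M_j\le LM'_j$ for all $j$. Among these members, select a smallest one with which some candidate fits, and let $\widehat g$ be the first such candidate. Set $\widehat g=0$ if nothing fits. The estimator is

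$$\widehat\chi_p=p^{-\widehat g(\ln\ln(1/p))}.\tag{2.5}$$

It does not depend on $K$ or $\nu$.

**Proposition 2.1.** *Suppose that the chain contains a weight $M'\succeq M$. With probability tending to one, uniformly over $\mathcal F$, the function $f=(\widehat g-g)/(2L^2)$ satisfies*

$$\|f\|_{M',[x_n,\infty)}\le1,\qquad |f(\ln y)|\le\tau_n(y)\quad(y\in I_n).\tag{2.6}$$

*Moreover, $\ln(\widehat\chi_p/\chi_p)=2L^2y_p\,f(\ln y_p)$ for $y_p\ge L^{1/4}$.*

*Proof.* By Rényi's representation we may write $X_{n-k,n}=U(e^{E_k})$, where $E_k=\sum_{i=k+1}^ne_i/i$ and the $e_i$ are independent standard exponential variables. For $k\ge4$,

$$\mathbb E\exp\{\pm\sqrt k\,(E_k-\mathbb EE_k)\}\le e^2 .$$

Hence, with probability at least $1-2e^2/n$, we have $|E_k-\mathbb EE_k|\le2L/\sqrt k$ for all $4\le k<n$.

For $y\in I_n$ and $k=\lfloor ne^{-y}\rfloor$ we have $\mathbb EE_k=y+O(1/k)$. On the above event, therefore, $|E_k-y|\le CL\tau_n(y)$, and this tends to zero uniformly on $I_n$. Since $|q'|\le C$ on $[e^K,\infty)$, the true $g$ satisfies (2.4) with half the tolerance for large $n$.

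Some candidate thus fits with $M'$. The selected weight is then $\preceq M'$, which gives $\|\widehat g\|_{M',[x_n,\infty)}\le L^2$. Both inequalities in (2.6) follow from the triangle inequality. The last assertion is the definition of $\widehat\chi_p$. □

### 2.3 Tails that cannot be distinguished

Let $\varphi$ be smooth and non-decreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $f$ in an open ball $\mathcal B=\{\|f\|_{M,[0,\infty)}<b\}$, put

$$q_f(y)=y+\varphi(y)\big(y^\nu+y^{\nu/2}f(\ln y)\big).$$

We take $b\le e^{-d_1}$ so small that $q_f'\ge3/4$ for all $f\in\mathcal B$. Let $F_f$ be the distribution with $\ln U(e^y)=q_f(y)$. By (2.1), the family $\mathcal F_0=\{F_f:f\in\mathcal B\}$ is contained in $\mathcal F$. All its members satisfy (1.2) with the same

$$\gamma=1,\qquad\rho=0,\qquad A(t)=\nu(\ln t)^{\nu-1}.$$

We call an accuracy $r_n$ *unattainable at $p_n$* if, for every sequence of positive estimators $\widetilde\chi_n$, the probabilities $\pi_n(F)=P_F(|\ln(\widetilde\chi_n/\chi_{p_n})|>r_n)$ have both of the following properties:

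- $\liminf_n\sup_{F\in\mathcal F_0}\pi_n(F)\ge1/2$;
- there is a fixed $F\in\mathcal F_0$ with $\pi_n(F)>1/3$ for infinitely many $n$.

**Proposition 2.2.** *Let $\Psi_n$ be smooth functions on $[0,\infty)$ that vanish on $[0,1]$. Suppose that, for some $\varepsilon>0$ and all large $n$,*

$$|\Psi_n(y)|\le n^{-\varepsilon}\tau_n(y)\qquad(y\ge0).\tag{2.7}$$

*(a) Suppose that $\sup|\Psi_n^{(j)}|\to0$ for each $j\ge1$, and fix $f\in\mathcal B$. Then the total variation distance between the laws of the samples associated with $q_f$ and $q_f+\Psi_n$ tends to zero.*

*(b) Suppose that $\Psi_n(y)=\varphi(y)y^{\nu/2}f_n(\ln y)$, with $\|f_n\|_{M,[0,\infty)}\to0$, and that $|\Psi_n(y_{p_n})|>2r_n$ for large $n$. Then $r_n$ is unattainable at $p_n$.*

*Proof.* (a) Let $Q=q_f+t\Psi_n$, $0\le t\le1$. For large $n$ we have $Q'\ge1/2$ and $|Q''|\le C$. The density of $\ln X$ at the point $Q(y)$ is $e^{-y}/Q'(y)$, and its support does not depend on $t$. The score with respect to $t$ is

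$$\frac{\Psi_n}{Q'}\Big(1+\frac{Q''}{Q'}\Big)-\frac{\Psi_n'}{Q'}.$$

Integrating the derivative of the root density over $t$, we bound the squared Hellinger distance for one observation by

$$C\int_0^\infty(\Psi_n^2+\Psi_n'^2)\,e^{-y}\,dy.\tag{2.8}$$

Taylor's formula gives, for $0<u\le1$ and $j\ge2$,

$$|\Psi_n'(y)|\le C_j\Big(u^{-1}\sup_{[y,y+u]}|\Psi_n|+u^{j-1}\sup|\Psi_n^{(j)}|\Big).$$

With $u=n^{-\varepsilon/2}$ and $(j-2)\varepsilon\ge1$, this yields $|\Psi_n'|\le Cn^{-\varepsilon/2}\tau_n$. The range $y\le3L$ therefore contributes $O(Ln^{-1-\varepsilon})$ to (2.8). The range $y>3L$ contributes $o(1/n)$, since $|\Psi_n'|\le1$ and $|\Psi_n(y)|\le y$. So (2.8) is $o(1/n)$, which proves (a).

(b) We have $\sup|\Psi_n^{(j)}|\le C_j\|f_n\|_{M,[0,\infty)}$ for $j\ge1$, so (a) applies. The two values of $\ln\chi_{p_n}$ differ by more than $2r_n$. Hence, for every $f\in\mathcal B$,

$$\pi_n(F_f)+\pi_n(F_{f+f_n})\ge1-o(1).\tag{2.9}$$

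This gives the first property.

For fixed $n$, the bound (2.8) shows that the law of the sample is continuous in $f$ for total variation. The target is also continuous in $f$, so $f\mapsto\pi_n(F_f)$ is lower semicontinuous. The sets $\{f:\pi_n(F_f)\le1/3\text{ for all }n\ge n_0\}$ are therefore closed in $\mathcal B$. By (2.9) they have empty interior. Since $\mathcal B$ is an open subset of a Banach space, Baire's theorem shows that they do not cover it. This is the second property. □

**Remark 2.1.** Let $0<\varepsilon\le1/4$. Condition (2.7) holds for large $n$ if $|\Psi_n(y)|\le y$ everywhere and $|\Psi_n(y)|\le y/n$ for $y\le(1+4\varepsilon)L$.

## 3 Continuation of small functions

By Propositions 2.1 and 2.2, it remains to find how large a function can be at the target if it is small on the range of the data.

### 3.1 General weights

We use the transform $\int f(x)e^{irx}dx$ and the following standard facts on the Hardy space $H^2$ of the upper half-plane (Koosis, 1998).

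- $H^2$ consists of the transforms of functions in $L^2(0,\infty)$.
- The $L^2$ norm of an $H^2$ function on a horizontal line is at most its norm on the real axis.
- A bounded analytic function with square integrable boundary values belongs to $H^2$.

The outer function $O$ with boundary modulus $e^{-\omega}$ satisfies $\ln|O(r+is)|=-(P_s*\omega)(r)$, where $P_s$ is the Poisson kernel.

**Proposition 3.1.** *Fix $c\in(0,1]$ and $B>0$, and let $T=\frac12\ln L$. There is a sequence $\delta_n=o_*(1)$ such that the following holds for large $n$. If $f$ is real, $\|f\|_{M,[-T,\infty)}\le1$ and $|f|\le e^{-2cL}$ on $[-T,0]$, then*

$$|f(x)|\le L^{-B}\qquad\text{for }0\le x\le\Lambda_n-\delta_n .$$

*Proof.* Let $m=\lfloor\ln L\rfloor$, $N=N(cL)$ and $B'=2+d_1+2B$. Define

$$\delta_n=\tfrac2\pi S(N,L)+(8d_1+B')d_m ,$$

which is $o_*(1)$ by (2.3). We may assume that $X:=\Lambda_n-\delta_n\ge0$, and this forces $N>m$. Put $\lambda=e^{4d_1/T}$. Since $S(m,N)\le d_m\ln L$ and $1-1/\lambda\le4d_1/T$,

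$$X\le\frac{2}{\pi\lambda}S(m,N)-B'd_m,\qquad X\le d_1\ln L.\tag{3.1}$$

Consider the $H^2$ function $\Phi(\zeta)=\int_0^\infty f(x)e^{-x}e^{i\zeta x}dx$. For real $r$ we have $|\Phi(r)|\le1$, and integration by parts gives $|\Phi(r)|\le C/|r|$.

For $1\le j\le N$, let $\psi_j$ be the distribution function of a sum of $j+1$ independent uniform variables on $[-T/(j+1),0]$. It is of class $C^j$, vanishes to the left of $-T$ and equals one to the right of $0$. Also $|\psi_j^{(i)}|\le(4j/T)^i$ for $i\le j$. By (2.1), the $j$-th derivative of $\psi_j(x)e^{-x}f(x)$ has $L^1$ norm at most $C\sqrt L\,\lambda^jM_j$. The transform of $\psi_j(x)e^{-x}f(x)$ differs from $\Phi$ by at most $\sqrt L\,e^{-2cL}$. Choosing the best $j$ for each $r$, we obtain

$$|\Phi(r)|\le C\sqrt L\,\Big\{\prod_{j\le N}\min\Big(1,\frac{\lambda\mu_j}{|r|}\Big)+\min\Big(e^{-2cL},\frac1{|r|}\Big)\Big\}.\tag{3.2}$$

Now let

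$$\omega(r)=\sum_{m<j\le N}\ln^+\frac{\min(|r|,\lambda\mu_N)}{\lambda\mu_j}.$$

By (2.2), $0\le\omega\le cL$. The product in (3.2), multiplied by $e^{\omega}$, is at most $\min(1,\lambda\mu_1/|r|)$. The second term in braces has $L^2$ norm $2e^{-cL}$. Hence $\|e^\omega\Phi\|_2\le C\sqrt L$.

Let $O$ be the outer function with modulus $e^{-\omega}$. Since $1/O$ is bounded, $\Phi/O$ belongs to $H^2$, with norm at most $C\sqrt L$. The function $\omega$ is even and non-decreasing in $|r|$, so $P_s*\omega$ is smallest at the origin. Take $s=\lambda\mu_m$. Using $\arctan u\ge u-u^3/3$ and $\mu_m/\mu_j\le m/j$ for $j>m$, we find

$$(P_s*\omega)(0)=\frac2\pi\sum_{m<j\le N}\int_{\mu_m/\mu_N}^{\mu_m/\mu_j}\frac{\arctan u}{u}\,du\ \ge\ \frac2\pi\Big(\mu_mS(m,N)-m-\frac m{18}\Big)\ \ge\ \frac2\pi\mu_mS(m,N)-m .$$

Plancherel's identity on the line $\operatorname{Im}\zeta=s$ now gives

$$\int_0^\infty f(x)^2e^{-2(1+s)x}dx\le CL\exp\Big(2m-\frac4\pi\mu_mS(m,N)\Big).$$

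By (3.1), $2sX\le\frac4\pi\mu_mS(m,N)-2B'm$. Together with the assumed bound on $[-1,0]$, this yields

$$\int_{-1}^Xf^2\le CL^{3+2d_1-2B'}=CL^{-1-4B}.$$

Finally, $|f|\le1$ and $|f'|\le M_1$ imply $\sup_{[-1,X]}|f|^3\le C\int_{-1}^Xf^2$, and the result follows. □

The distance $\Lambda_n$ cannot be increased.

**Proposition 3.2.** *Fix $\eta\in(0,1)$. For large $n$ there are a real function $f$ and a point $X=\Lambda_n+o_*(1)$ such that*

$$\|f\|_{M,\mathbb R}\le1,\qquad |f|\le1/n\ \text{ on }(-\infty,0],\qquad |f(X)|\ge L^{-\eta}.$$

*Proof.* The function

$$\phi(\zeta)=\frac{2i\zeta}\pi\int_1^\infty\frac{\ln r}{r^2-\zeta^2}\,dr$$

is analytic in the upper half-plane, where its real part is the Poisson integral of $-\ln^+|r|$. It is also analytic near the origin, with $\phi(\zeta)=2i\zeta/\pi+O(|\zeta|^3)$.

Let $m=N(\frac\eta2\ln L)$, $\ell=\lfloor L\rfloor$ and $\mu_j'=\max(\mu_j,\mu_m)$, and set

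$$V(\zeta)=\exp\Big\{2\phi(\zeta/\mu_m)+\sum_{j\le\ell}\phi(\zeta/\mu_j')\Big\}.$$

This function is bounded by one. On the real axis $V(-r)=\overline{V(r)}$ and

$$|V(r)|=\min\Big(1,\frac{\mu_m^2}{r^2}\Big)\prod_{j\le\ell}\min\Big(1,\frac{\mu_j'}{|r|}\Big).$$

So $V$ is the transform of a real function that vanishes on the negative axis and is bounded by $\mu_m$. Let $f_0$ be the convolution of that function with the centred normal density of variance $d_\ell^2/\ell$. Then

$$|f_0(x)|\le\mu_me^{-2\ell}\qquad(x\le-2d_\ell).\tag{3.3}$$

For $k\ge1$,

$$|r|^ke^{-r^2d_\ell^2/(2\ell)}\le d_\ell^{-k}(k\ell/e)^{k/2}\le d_\ell^{-k}\sqrt{\ell^kk!}\le\mu_{\ell+1}\cdots\mu_{\ell+k}.$$

Fourier inversion therefore gives $|f_0^{(j)}|\le\mu_m\,\mu_1'\cdots\mu_j'$ for every $j\ge0$. By (2.2), $\mu_1'\cdots\mu_j'\le L^{\eta/2}M_j$ and $\mu_m\le\mu_1L^{\eta/2}$. Thus

$$\|f_0\|_{M,\mathbb R}\le\mu_1L^\eta.\tag{3.4}$$

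To locate $f_0$, put

$$\Lambda'=\frac2\pi\Big(\frac{m+2}{\mu_m}+S(m,L)\Big),$$

which equals $\Lambda_n+o_*(1)$ by (2.3). For fixed real $r$, the expansion of $\phi$ gives

$$\ln V(r)-i\Lambda'r=O(|r|^3m/\mu_m^3)\to0 .$$

The transform of $f_0(\cdot+\Lambda')$ is thus bounded by one and tends to one pointwise. Hence $f_0(\cdot+\Lambda')$ converges, as a distribution, to the unit mass at the origin. Its supremum on any fixed neighbourhood of the origin then tends to infinity. So there is a point $X'=\Lambda'+o(1)$ with $|f_0(X')|\ge\mu_1$.

By (3.3) and (3.4), the function $f(x)=f_0(x-2d_\ell)/(\mu_1L^\eta)$ and the point $X=X'+2d_\ell$ have the required properties. □

### 3.2 Analytic functions

**Proposition 3.3.** *Let $\vartheta>0$ and $a_n\to a\in[1,\infty)$.*

*(a) Suppose that $f$ is analytic and bounded by a fixed constant on the half-strip $\operatorname{Re}x\ge x_n$, $|\operatorname{Im}x|\le\vartheta$, and that $|f(\ln y)|\le\tau_n(y)$ on $I_n$. Then, uniformly in such $f$,*

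$$|f(\ln(a_nL))|\le n^{-\kappa_\vartheta(a)+o(1)}.$$

*(b) There are functions $f_n$, real on $\mathbb R$, analytic and bounded by one in $|\operatorname{Im}x|<\vartheta$, such that*

$$|f_n(\ln y)|\le2^{\sqrt L+1}\tau_n(y)\quad(y>0),\qquad f_n(\ln(a_nL))\ge n^{-\kappa_\vartheta(a)-o(1)}.$$

*Proof.* Let $\sigma=2\vartheta/\pi$, $W=(\sin\Theta)^\sigma$ and $w=\mathbb EW<1$. We use the variable $z=e^x/L$, which ranges over the sector $|\arg z|<\vartheta$ on the Riemann surface of the logarithm. For real $z$ we have $\tau_n(Lz)=n^{-(1-z)/2}$.

For $b>0$, the point $(b/z)^{1/\sigma}$ lies in the right half-plane. Put

$$\varpi_b(z)=1-\frac2\pi\operatorname{Re}\arccos\big((b/z)^{1/\sigma}\big),\qquad v(z)=\frac1{2w}\int_0^w\varpi_b(z)\,db .$$

The function $v$ is continuous, takes values in $[0,\frac12]$, vanishes on the two boundary rays and is harmonic off $(0,w]$. For real $z>0$ we have $\varpi_b(z)=P(zW\le b)$, and therefore

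$$v(z)=\kappa_\vartheta(z)\ge\frac{1-z}2,\qquad\text{with equality for }z\le w.\tag{3.5}$$

(a) The half-strip corresponds to $|z|\ge L^{-3/4}$. Off the segment $[L^{-3/4},w]$, the function $\ln|f|+Lv$ is subharmonic and bounded above. It is at most $0$ on that segment by (3.5), at most $C$ on the rays, and at most $C+L/2$ on the arc $|z|=L^{-3/4}$.

The harmonic measure of the arc in the truncated sector, seen from $a_n$, equals $\frac4\pi\arctan\big((L^{-3/4}/a_n)^{1/\sigma}\big)$ and tends to zero. The maximum principle gives $\ln|f|\le-Lv(a_n)+o(L)$ at $z=a_n$.

(b) For $\lambda>0$ and $\operatorname{Re}u>0$, define

$$R_\lambda(u)=\frac{\cosh(\lambda\arccos u)}{\cosh(\lambda\pi/2)}.\tag{3.6}$$

The two boundary values of $\arccos u$ on the cut $[1,\infty)$ are opposite. So $R_\lambda$ is continuous across the cut, and hence analytic in the right half-plane. Also $|R_\lambda|\le1$, because $0\le\operatorname{Re}\arccos u\le\pi/2$.

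For real $z>0$ and $u=(b/z)^{1/\sigma}$ we have

$$|R_\lambda(u)|\le2e^{-\lambda\pi\varpi_b(z)/2},\qquad\text{and}\qquad R_\lambda(u)\ge e^{-\lambda\pi\varpi_b(z)/2}\ \text{ if }z\ge b .$$

Take $k=\lceil\sqrt L\rceil$, $\lambda=L/(\pi k)$, $b_i=iw/k$ and $f_n=\prod_{i=1}^kR_\lambda\big((b_i/z)^{1/\sigma}\big)$. For real $z$, the quantity $\varpi_b(z)$ is non-decreasing in $b$, so

$$v(z)\le\frac1{2k}\sum_{i=1}^k\varpi_{b_i}(z)\le v(z)+\frac1{2k}.$$

Both inequalities in (b) now follow from (3.5), since $a_n>w$ for large $n$. □

## 4 High quantile estimation

### 4.1 The horizon

**Theorem 4.1.** *Let $M$ be a weight, $0<\nu<1$ and $K\ge2$. There are constants $0<c_1\le1\le c_2<\infty$, with $c_1=c_2=1$ if $\theta=0$, for which the following holds.*

*(i) If $c<c_1$, then the estimator (2.5), built on any chain containing $M$, satisfies*

$$\sup_{F\in\mathcal F}P_F\Big(\sup_{e^{-cH_n}\le p\le n^{-1/2}}\Big|\ln\frac{\widehat\chi_p}{\chi_p}\Big|>\frac2{\ln n}\Big)\longrightarrow0 .$$

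*(ii) If $c>c_2$ and $p_n\le e^{-cH_n}$, then even the accuracy $r_n=(\ln n)^{\nu/5}$ is unattainable at $p_n$. In particular, every estimator of $\chi_{p_n}$ is inconsistent at some fixed $F\in\mathcal F_0$, although $\gamma$, $\rho$ and $A$ are known on $\mathcal F_0$.*

*Proof.* (i) Fix $\varepsilon\in(0,1/2]$ and let $f$ be as in Proposition 2.1, with $M'=M$. For large $n$, we have $|f(\ln y)|\le n^{-\varepsilon/2}$ when $L^{1/4}\le y\le(1-\varepsilon)L$. In the variable $\ln y$, this interval is longer than $T$.

Apply Proposition 3.1 to $f(\cdot+\ln((1-\varepsilon)L))$, with $\varepsilon/4$ in place of $c$ and with $B=4+d_1$. It gives

$$|f(\ln y)|\le L^{-4-d_1}\qquad\text{for }L^{1/4}\le y\le(1-\varepsilon)e^{-\delta_n}H_n .$$

Since $\delta_n\ge0$ and $H_n\le L^{1+d_1}$, the error $2L^2y_p|f(\ln y_p)|$ is at most $2/L$ on this range. If $\theta=0$, then $\delta_n\to0$ and $\varepsilon$ is arbitrary, so $c_1=1$ works. Otherwise take $\varepsilon=1/2$ and $c_1=\frac12\exp(-\limsup\delta_n)$.

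(ii) Take $f$ and $X$ from Proposition 3.2, with $\eta=\nu/8$. Put

$$c_2=\max\{1,\exp\limsup(X-\Lambda_n)\},$$

which is finite and equals one if $\theta=0$. Define

$$f_n(x)=L^{-\eta}f(x-\ln y_{p_n}+X),\qquad\Psi_n(y)=\varphi(y)y^{\nu/2}f_n(\ln y).$$

Then $\|f_n\|_{M,\mathbb R}\to0$. Since $y_{p_n}\ge L$, we also have $|\Psi_n(y_{p_n})|\ge L^{\nu/4}>2r_n$ for large $n$.

Furthermore, $|f_n(\ln y)|\le1/n$ for $y\le y_{p_n}e^{-X}$. For some $\varepsilon\in(0,1/4]$ and all large $n$,

$$y_{p_n}e^{-X}\ge c\,e^{\Lambda_n-X}L\ge(1+4\varepsilon)L .$$

Remark 2.1 gives (2.7), and Proposition 2.2(b) completes the proof. □

**Corollary 4.1.** *The quantile $\chi_{n^{-a}}$ can be estimated with relative error tending to zero in probability, uniformly over $\mathcal F$, for every $a>1$, if and only if*

$$\sum_{\ln\ln n<j\le\ln n}\frac{M_{j-1}}{M_j}\longrightarrow\infty .$$

*If this sum tends to zero, such estimation is impossible for every $a>1$.*

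*Proof.* Sufficiency follows from part (i). If the sum is bounded along a subsequence, fix $c>c_2$. For large $a$ we have $n^{-a}\le e^{-cH_n}$ along that subsequence, and we apply part (ii) to $p_n=\min(n^{-a},e^{-cH_n})$. If the sum tends to zero, then $\theta=0$ and $H_n\sim L$, so part (ii) applies to every $a>1$. □

### 4.2 The best accuracy at $p=n^{-a}$

**Theorem 4.2.** *Let $\widehat\chi_p$ be the estimator (2.5) built on the chain of weights $(j!/\vartheta^j)_{j\ge0}$, with $\vartheta$ positive and rational. Let $M$ be any weight, $0<\nu<1$ and $K\ge2$, and suppose that $\ln(1/p_n)/\ln n\to a\in[1,\infty)$. Then, for every $\varepsilon>0$,*

$$\sup_{F\in\mathcal F}P_F\Big(\Big|\ln\frac{\widehat\chi_{p_n}}{\chi_{p_n}}\Big|>n^{-\kappa_\theta(a)+\varepsilon}\Big)\longrightarrow0,$$

*whereas the accuracy $n^{-\kappa_\theta(a)-\varepsilon}$ is unattainable at $p_n$. The exponent $\kappa_\theta(a)$, given by (1.5), is positive if and only if $\theta>0$.*

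*Proof.* By dominated convergence, $\kappa_\theta(a)$ is continuous in $\theta\ge0$. If $\theta>0$, the support of $W$ contains zero, so the exponent is positive. If $\theta=0$, then $W=1$ and the exponent vanishes. In that case the upper bound is immediate from $|\widehat g|\le L$ and $|g|\le C$.

For the upper bound with $\theta>0$, choose $0<\vartheta<\vartheta'<\theta$, with $\vartheta'$ rational. Then $M_j\le j!/\vartheta'^j=:M_j'$, and Proposition 2.1 applies. By (2.6), the Taylor series of $f$ extend it analytically to the half-strip of half-width $\vartheta$, where it is bounded by $(1-\vartheta/\vartheta')^{-1}$. Proposition 3.3(a) bounds the error by $n^{-\kappa_\vartheta(a)+o(1)}$. It suffices to take $\vartheta$ close to $\theta$.

For the lower bound, choose $\vartheta>\theta$ with $\kappa_\vartheta(a)<\kappa_\theta(a)+\varepsilon/4$. The sequence $j!/(\vartheta^jM_j)=\prod_{i\le j}(d_i/\vartheta)$ is bounded. Cauchy's inequalities therefore give

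$$\|f\|_{M,\mathbb R}\le C\sup_{|\operatorname{Im}x|<\vartheta}|f(x)|\tag{4.1}$$

for every $f$ analytic in that strip.

Multiply the functions of Proposition 3.3(b) by $n^{-\varepsilon/2}$. By (4.1), their norms then tend to zero. The associated functions $\Psi_n$ of Proposition 2.2(b) satisfy

$$|\Psi_n(y)|\le n^{-\varepsilon/2}\,y\,\min\big(1,\,2^{\sqrt L+1}\tau_n(y)\big).$$

Considering $y\le3L$ and $y>3L$ separately, we obtain (2.7) with $\varepsilon/4$ in place of $\varepsilon$. Finally, $\Psi_n(y_{p_n})\ge n^{-\kappa_\theta(a)-3\varepsilon/4-o(1)}$, so Proposition 2.2(b) applies. □

### 4.3 Comparison with the tail index

**Proposition 4.1.** *If $s>(1-\nu)(1+2\theta/\pi)$, then every sequence of estimators $\widetilde\gamma_n$ satisfies*

$$\liminf_n\,\sup_{F\in\mathcal F}P_F\big(|\widetilde\gamma_n-\gamma|>(\ln n)^{-s}\big)\ge\frac12 .$$

*Proof.* Choose $\vartheta>\theta$ such that $\sigma=2\vartheta/\pi$ satisfies $(1-\nu)(1+\sigma)<s$, and choose an integer $k\ge\sigma$. The function (3.6) with $\lambda=L$ has $R_L(0)=1$, and $|R_L'(u)|\le2L$ for $|u|\le1/2$ in the right half-plane. Hence $|1-R_L(u)|\le4\min(1,L|u|)$ in that half-plane.

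Put $D(y)=\{1-R_L((2L/y)^{1/\sigma})\}^k$. In the sector $|\arg y|<\vartheta$,

$$|D(y)|\le4^k\min(1,2L^{1+\sigma}/|y|),\qquad\text{so}\qquad|y^{1-\nu}D(y)|\le CL^{(1-\nu)(1+\sigma)}.$$

Let $\Psi_n(y)=3L^{-s}\varphi(y)\,y\,(1-D(y))$. By Cauchy's inequalities, $\sup|\Psi_n^{(j)}|\to0$ for each $j\ge1$. The function $q_0+\Psi_n$ has the form (1.3) with

$$\gamma=1+3L^{-s},\qquad h(\ln y)=1-3L^{-s}y^{1-\nu}D(y).$$

By (4.1), it defines a member of $\mathcal F$ for large $n$.

For real $y\le2L$ we have $|1-D(y)|\le Cn^{-\pi/2}$, so Remark 2.1 applies with $\varepsilon=1/4$. By Proposition 2.2(a), the samples from $q_0$ and $q_0+\Psi_n$ are asymptotically indistinguishable. Their tail indices differ by $3L^{-s}$, which proves the claim. □

### 4.4 Some general comments

The two remedies that Beirlant *et al.* (2008) find equivalent for $\rho<0$ separate here. For $q=q_0$ and $p=n^{-a}$, $a>1$, consider (1.1) with the true $\gamma$ and any sequence of levels $k$. Its logarithmic error is at most $-(a^\nu-1)L^\nu+O_p(1)$, which tends to $-\infty$. In an analytic class, by contrast, fitting the whole curve gives a uniform polynomial rate for the quantile, which Proposition 4.1 excludes for the tail index.

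The upper bounds use only the inequality $\|g\|_{M,[K,\infty)}\le C$. They therefore hold for every distribution that satisfies it, whether or not its tail is heavy.

All the results are asymptotic, and we make no claim about the finite sample behaviour of (2.5). For $\theta>0$ the horizon is determined only up to constant factors. Adaptation to the horizon is proved along a chain, and not across weights that are not comparable. When $\rho<0$ is known to hold, the classical methods can be more accurate and reach further.

## 5 Some examples

For standard weights, formula (1.4) reads as follows.

| Weight | $H_n$, asymptotically | Threshold for $\ln(1/p)$ |
|---|---|---|
| $\sum_jM_{j-1}/M_j<\infty$, for instance $M_j=(j!)^s$, $s>1$ | $\ln n$ | $(1+o(1))H_n$ |
| Denjoy class, $d_j=D/\ln(j+1)$ | $\ln n\,\Big(\dfrac{\ln\ln n}{\ln\ln\ln n}\Big)^{2D/\pi}$ | $(1+o(1))H_n$ |
| Analytic class, $M_j=j!/\theta^j$ | $\ln n\,\Big(\dfrac{\ln n}{\ln\ln n}\Big)^{2\theta/\pi}$ | of order $H_n$ |

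Quasi-analyticity alone does not permit extrapolation. Let $N_0=0$, $N_1=3$ and $N_k=\lceil e^{N_{k-1}}\rceil$ for $k\ge2$, and put $d_j=1/(k\ln N_k)$ for $N_{k-1}<j\le N_k$. The $k$-th block contributes $(1+o(1))/k$ to $\sum_j1/\mu_j$, so the series diverges. However, the window $(\ln L,L]$ meets at most three blocks, so the sum in (1.4) tends to zero. In this class the distribution on a bounded interval determines the whole tail, yet no quantile $\chi_{n^{-a}}$ with $a>1$ can be estimated consistently throughout the class.

For the Fréchet, Burr and Student distributions, $\ln(t^{-\gamma}U(t))$ is an analytic function of $t^\rho$ near zero. They therefore belong to the analytic classes with any $\theta<\pi/2$, for a suitable $K$. At $p=1/n$, the probability used in the simulations of Beirlant *et al.* (2008), formula (1.5) gives $\kappa_{\pi/2}(1)\approx0.105$ and $\kappa_\pi(1)=1/(2\pi)$.

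Finally, consider the product of two independent standard Pareto variables with index $\gamma$, for which $\rho=0$. Here $q(e^x)=\gamma(e^x+\xi(x))$, where

$$\xi=x+\ln\big(1+(1+\xi)e^{-x}\big).$$

In a half-strip of any width, with $\operatorname{Re}x$ large enough, the right-hand side is a contraction of the disc $|\xi-x|\le1$. So $h(x)=\gamma e^{-\nu x}\xi(x)$ is analytic and bounded there, and the distribution belongs to an analytic class for every $\theta$. As $\theta\to\infty$, the ratio $W/\mathbb EW$ tends to zero almost surely, so $\kappa_\theta(a)\to1/2$. At this distribution the estimator of Theorem 4.2 therefore has relative error $O_p(n^{-1/2+\varepsilon})$ at $p=n^{-a}$, for every $a\ge1$ and every $\varepsilon>0$.
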